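# The Gate Time of the Truncated Planar Rotor Is of Order $1/d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the planar quantum rotor truncated to the modes $|k|\le d$ and driven by one unbounded dipolar field. Chambrion bounded by a constant the time needed to synthesize any parity-preserving gate, up to one phase per parity sector, when $3\nmid d+1$. We determine how far this bound can be improved. For all large $d$, the best worst-case time among averaged protocols that drive at most $\nu$ spectral gaps at once is of order $1/\min(\nu,d)$. A constant bound is therefore optimal for routing one gap at a time, whereas the unrestricted gate time lies between $(\pi-o(1))/d$ and $C/d$. The constant $C$ is not explicit, but it does not depend on the prime factors of $d+1$. Protocols that drive only rationally independent gaps cannot achieve such a uniform bound. On the odd sector with drift spectrum $k^a$, where $a>0$ and $a\neq1$, the same results hold with all times multiplied by $d^{2-a}$ and with $C$ depending on $a$.

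## 1 Introduction

### 1.1 Gate time for the truncated rotor

Let $d\ge2$ be an integer and put $n=d+1$. Let $T_p$ be the $p\times p$ matrix with entries $1/2$ next to the diagonal and $0$ elsewhere. We study
$$
\dot X(t)=(A+u(t)B)X(t),\qquad X(0)=I,\qquad A=-iH,\quad B=-iT, \tag{1.1}
$$
with a real control $u\in L^1_{loc}$, in two models.

- **Model $\mathrm R$.** Here $H=\operatorname{diag}(k^2)_{|k|\le d}$ and $T=T_{2d+1}$. This is the compression of $-\partial_\theta^2+u\cos\theta$ to the Fourier modes $|k|\le d$. Even and odd functions form two invariant sectors. We set $G=SU(d+1)\times SU(d)$ and $a=2$.
- **Model $\mathrm O_a$**, for $a>0$. Here $H=\operatorname{diag}(k^a)_{1\le k\le d}$ and $T=T_d$. There is one sector, and $G=SU(d)$. Model $\mathrm O_2$ is the odd sector of Model $\mathrm R$.

**Remark 1.** On each sector we subtract from $H$ its mean eigenvalue, without changing notation. This multiplies the propagator by one control-independent phase per sector, and makes (1.1) a system on $G$.

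**Problem 1 (Exact Gate Synthesis).** Estimate the infimum $\tau(d)$ of the times within which (1.1) can be steered exactly to every element of $G$.

Put
$$
\theta_m=\frac{m\pi}{2n},\qquad b_m=2\cos\theta_m,\qquad \bar m=2n-m .
$$
The eigenvalues of $T$ are the numbers $b_m/2$ for $m$ in a set $\mathcal I$, with the following unit eigenvectors $e_m$.

- In Model $\mathrm R$, $\mathcal I=\{1,\dots,2n-1\}$ and $e_m(k)=n^{-1/2}\sin((k+n)\theta_m)$.
- In Model $\mathrm O_a$, $\mathcal I=\{2,4,\dots,2n-2\}$ and $e_m(k)=(2/n)^{1/2}\sin(k\theta_m)$.

Unless stated otherwise, matrices are written in this basis, and $A_D$ is the diagonal part of $A$. The sectors correspond to the parities of $m$. The matrix $H$ is real symmetric, with $\|H\|_{op}\le n^a$. Since $e_{\bar m}$ is obtained from $e_m$ by changing every other sign, we have the chiral symmetry
$$
b_{\bar m}=-b_m,\qquad H_{\bar m\,\bar m'}=H_{mm'}. \tag{1.2}
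$$

A *gap* is a number $b_k-b_l$ with $1\le k<l\le 2n-1$. Following [4], fast controls are described by the set of averaged generators
$$
CC=\overline{\operatorname{conv}}\{e^{-vB}Ae^{vB}:v\in\mathbb R\}.
$$
Every $\Omega\in CC$ has diagonal $A_D$ and satisfies $|\Omega_{kl}|\le|A_{kl}|$.

**Definition 1 (Tones and Protocols).** The *tones* of $\Omega\in CC$ are the gaps $b_k-b_l$ for which $\Omega_{kl}\ne0$. A *protocol* of duration $t$ is a measurable map $\Omega:[0,t]\to CC$ together with an impulse $R\in\overline{\exp(\mathbb RB)}$. Its endpoint is $RY(t)$, where $\dot Y=\Omega Y$ and $Y(0)=I$. It is a *$\nu$-tone protocol* if $\Omega(s)$ has at most $\nu$ tones for almost every $s$.

Conjugation by an impulse preserves $CC$ and the tones, so intermediate impulses can be moved to the end. The routing schemes of [4] isolate one gap at a time and are one-tone protocols.

**Problem 2 (Synthesis with $\nu$ Tones).** Estimate the infimum $\tau_\nu(d)$ of the times $t$ such that the endpoints of the $\nu$-tone protocols of duration at most $t$ are dense in $G$.

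We always have $\tau(d)\le\tau_\nu(d)$ (Lemma 4).

### 1.2 Main results

#### 1.2.1 Lower bounds

**Proposition 1 (Speed Limits for Gates).** *In Model $\mathrm R$ and in every Model $\mathrm O_a$, for all integers $d\ge2$ and $\nu\ge1$,*
$$
\tau(d)\ge\frac{d-1}{d^a-1},\qquad \tau_\nu(d)\ge\frac{d^2-1}{1680\,\nu\,d^a}. \tag{1.3}
$$
*Moreover,*
$$
\liminf_{d\to\infty}d^{a-1}\tau(d)\ge\pi. \tag{1.4}
$$

Up to a factor $4$, the bounds (1.3) hold for each target outside a set of Haar measure at most $4/(d^2-1)$ (Remark 3).

#### 1.2.2 Upper bounds

**Proposition 2 (Parallel Gate Synthesis).** *Consider Model $\mathrm R$, or Model $\mathrm O_a$ with $a\ne1$. There are constants $C$ and $d_0$, depending only on $a$, such that for all $d\ge d_0$ and $\nu\ge1$,*
$$
\tau_\nu(d)\le\frac{C\,d^{2-a}}{\min(\nu,d)}.
$$
*In particular, $\tau(d)\le C\,d^{1-a}$.*

The exponent $a=1$ must be excluded, because Model $\mathrm O_1$ is not controllable for $d\ge3$ (Remark 4). For the rotor, the two propositions give the following.

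**Corollary 3 (Optimal Orders for the Rotor).** *In Models $\mathrm R$ and $\mathrm O_2$ there are absolute constants $c,C>0$ such that, for all sufficiently large $d$ and all $\nu\ge1$,*
$$
\frac{\pi-o(1)}{d}\le\tau(d)\le\frac Cd,\qquad \frac{c}{\min(\nu,d)}\le\tau_\nu(d)\le\frac{C}{\min(\nu,d)}.
$$

An optimal protocol must thus drive a number of gaps proportional to $d$ at once. Kronecker's theorem allows this for rationally independent gaps, but there may be too few of those. All gaps lie in a field of degree $\varphi(4n)\le4\varphi(n)$, where $\varphi$ is Euler's function. By (1.3), rotor protocols whose simultaneous tones are rationally independent need a worst-case time at least $c/\varphi(d+1)$. When $d+1$ is the product of the first primes, this is of order $(\log\log d)/d$. The main work in Proposition 2 is to remove this arithmetic loss.

The constants $C$ and $d_0$ are not computed, and we do not know whether $d\,\tau(d)$ converges for the rotor. Our protocols use the modes near the cutoff, so the results concern the truncated systems only.

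### 1.3 State of the art and comparison with our results

#### 1.3.1 Lower bounds for the control time

For Model $\mathrm O_2$, Chambrion [4, Proposition 7] places the worst state-to-state time between $1/(8d)$ and $80/d$. Hence $\tau(d)\ge1/(8d)$. The general bound of Agrachev and Chambrion [1] is of order $d^{-2}$ here.

Speed limits based on operators that commute with the control appear in [4, Proposition 4], [12] and [18]; the version in [12] allows any unitarily invariant norm. We apply this principle in trace norm. It raises the asymptotic constant for gates from $1/8$ to $\pi$. Combined with a bound on the multiplicity of the gaps, it also gives the obstruction for $\tau_\nu$.

#### 1.3.2 Upper bounds for the control time

The best earlier estimates we know for the rotor are [4, Propositions 37 and 38]. For $3\nmid d+1$, they give the time $345$ on one sector and $690$ on both. Corollary 3 shows that one-tone protocols cannot improve their order, and that the true order is smaller by a factor $d$. An arbitrary gate thus costs the same order of time as the slowest transfer of a single state.

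For general systems with smallest coupling $g$, Lee, Arenz, Burgarth and Rabitz [11] obtain $O(d^3/g)$ using $d$ diagonal controls. For a non-resonant spanning tree and one control, [4, Proposition 6] states $O(d^2/g)$. Chambrion and Mendico [5] consider the spectrum $k^a$ with a Haar-random control eigenbasis, and show by sequential routing that the state-to-state time tends to zero for $a>3/2$. For the dipolar control, our results show that the gate time tends to zero exactly when $a>1$. With one tone, it does so exactly when $a>2$.

We take from [4] the relaxed formulation, the chiral description of the spectrum, and the idea of treating the central mode separately. The parallel arrangement of Givens rotations is classical [17, 15, 6].

#### 1.3.3 Relations among roots of unity

Short vanishing sums of roots of unity are described by Mann [13] and by Conway and Jones [8]. The latter theorem is used in [4] to compare two gaps. Parallel driving must also deal with relations of unbounded length. Ramsey and Graham [14] studied these and proved interpolation (Sidon) estimates when the reciprocals of the primes involved have a finite sum.

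We need estimates uniform in $d$, together with exact cancellation of all unwanted gaps, and we prove them in Section 3. The tools are Riesz products [16], the decomposition of relations one prime at a time as in [14], and the triangular Gram–Schmidt argument of lattice reduction [2]. Related estimates for cyclotomic lattices appear in [3].

### 1.4 Content of the paper

Section 2 connects protocols with exact trajectories and with positive-definite functions. Section 3 shows that the gaps of all short transitions can be driven at once, at a fixed fraction of full amplitude. Section 4 proves Proposition 2. Appendix A proves Proposition 1, and Appendix B estimates the couplings.

## 2 The relaxed problem

### 2.1 From protocols to exact trajectories

The following argument is standard; compare [4, Lemmas 8 and 9].

**Lemma 4.** *For every $\nu$, $\tau(d)\le\tau_\nu(d)$.*

*Proof.* Let $t>\tau_\nu(d)$ and $\varepsilon>0$. A measurable $CC$-valued map is an $L^1$ limit of step functions whose values are finite convex combinations of matrices $e^{-vB}Ae^{vB}$. By the Trotter formula, the endpoint of a protocol of duration at most $t$ is therefore a limit of products of factors $e^{vB}$ and $e^{sA}$, where the times $s\ge0$ sum to at most $t$. Also $e^{vB}=\lim_{\delta\downarrow0}e^{\delta A+vB}$. Hence the set attainable by (1.1) within time $t+\varepsilon$ is dense in $G$.

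The connected subgroup with Lie algebra $\operatorname{Lie}(A,B)$ is then dense. So $\operatorname{Lie}(A,B)$ is an ideal of the semisimple Lie algebra of $G$, and density forces it to be the whole algebra. Apply Krener's theorem [10] to the reversed system: the set of points from which a given target can be reached within time $\varepsilon$ has non-empty interior. This set meets the dense attainable set, so $\tau(d)\le t+2\varepsilon$. ∎

### 2.2 Positive-definite functions

Abelian groups carry the discrete topology, and positive-definite functions are normalized by $F(0)=1$. This class is stable under products, averages, pointwise limits, composition with homomorphisms, and extension by zero from a subgroup.

**Lemma 5.** *If $F$ is positive definite on an additive subgroup of $\mathbb C$ containing all the $b_m$, then the matrix $\Omega_F=(F(b_k-b_l)A_{kl})_{k,l\in\mathcal I}$ belongs to $CC$.*

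*Proof.* Restrict $F$ to the subgroup of $\mathbb R$ generated by the $b_m$. By Bochner's theorem, it is an average of characters. By Kronecker's theorem, each character is a pointwise limit of characters $\omega\mapsto e^{iv\omega/2}$. For the latter, $\Omega_F=e^{-vB}Ae^{vB}$. ∎

Suppose that $\omega_1,\dots,\omega_s$ are $\mathbb Z$-linearly independent elements of an abelian group, and that $|w_j|\le1/2$. Define
$$
\Psi\Big(\sum_j\epsilon_j\omega_j\Big)=\prod_{\epsilon_j=1}w_j\prod_{\epsilon_j=-1}\bar w_j\qquad\text{for }\epsilon\in\{-1,0,1\}^s, \tag{2.1}
$$
and $\Psi=0$ elsewhere. This *Riesz function* is positive definite, because its values are the Fourier coefficients of the non-negative function $\prod_j(1+2\operatorname{Re}(w_je^{ix_j}))$.

## 3 Simultaneous Isolation of the Spectral Gaps

We write $\mu_N$ for the group of $N$-th roots of unity.

### 3.1 Relations involving large primes

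For $f:\mu_M\to\mathbb Z$, put $\sigma(f)=\sum_\xi f(\xi)\xi$. We call $f$ a *relation* if $\sigma(f)=0$. Inner products and $\ell^2$ norms refer to counting measure.

**Lemma 6 (Detection of Relations).** *There is an absolute constant $C_0$ with the following property. If $M$ is squarefree and has no prime factor below $11$, there is a finite family $\mathcal F$ of real functions on $\mu_M$ such that:*

1. *$\|g\|_\infty\le1/11$ for every $g\in\mathcal F$;*
2. *$\sum_{g\in\mathcal F}\|g\|_2^2\le C_0M$;*
3. *for every non-zero relation $f$, some $g\in\mathcal F$ satisfies $\langle g,f\rangle\in\mathbb Z\setminus\{0\}$.*

*Proof.* Write $M=p_1\cdots p_s$ with $p_1<\dots<p_s$. Put $M_j=p_1\cdots p_j$, and identify $\mu_{M_j}$ with $\mu_{p_1}\times\dots\times\mu_{p_j}$.

**Step 1: triangular coordinates.** For a prime $p$, enumerate $\mu_p$ as $\xi_0=1,\xi_1,\dots,\xi_{p-1}$, and let $\delta_r$ be the indicator of $\xi_r$. For $1\le r<p$, set
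$$
u_r=\delta_r-\delta_0,\qquad h_r=\delta_r-\frac{\delta_0+\dots+\delta_{r-1}}{r}=u_r-\frac1r\sum_{1\le r'<r}u_{r'}.
$$
Then $\|h_r\|_\infty=1$ and $\|h_r\|_2^2=1+1/r$.

For $\alpha=(r_1,\dots,r_j)$ with $1\le r_i<p_i$, let $u_\alpha$ and $h_\alpha$ be the corresponding tensor products on $\mu_{M_j}$. Let $\xi_\alpha$ be the corresponding primitive $M_j$-th root. For $j=0$, all three equal $1$. Since $1=-\sum_{r\ge1}\xi_r$ in each factor,
$$
\sigma(f)=\sum_\alpha\langle u_\alpha,f\rangle\,\xi_\alpha. \tag{3.1}
$$
The $\varphi(M_j)$ numbers $\xi_\alpha$ thus span $\mathbb Q(\mu_{M_j})$, so they form a basis. This has two consequences.

- Each $\langle u_\alpha,f\rangle$, and hence each $\langle h_\alpha,f\rangle$, depends only on $\sigma(f)$.
- Suppose $\sigma(f)\ne0$, and take the lexicographically first $\alpha$ with $\langle u_\alpha,f\rangle\ne0$. By triangularity, $\langle h_\alpha,f\rangle=\langle u_\alpha,f\rangle$, which is a non-zero integer.

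**Step 2: the family.** Put $\mathcal F_0=\emptyset$ and
$$
\mathcal F_j=\{g\otimes\delta_r:\ g\in\mathcal F_{j-1},\ 0\le r<p_j\}\ \cup\ \{h_\alpha\otimes p_j^{-1}\mathbf 1:\ \alpha=(r_1,\dots,r_{j-1})\}.
$$
We take $\mathcal F=\mathcal F_s$. Property 1 is clear.

We prove property 3 by induction on $j$; for $j=0$ there is no non-zero relation. Let $f$ be a non-zero relation on $\mu_{M_j}$, with slices $f_r=f(\cdot,\xi_r)$. The roots $\xi_1,\dots,\xi_{p_j-1}$ are linearly independent over $\mathbb Q(\mu_{M_{j-1}})$. So the identity $\sum_r\sigma(f_r)\xi_r=0$ forces all the $\sigma(f_r)$ to be equal.

If their common value is $0$, some slice is a non-zero relation, and the induction hypothesis applies. Otherwise, Step 1 gives an $\alpha$ for which all the $\langle h_\alpha,f_r\rangle$ equal the same non-zero integer. That integer is $\langle h_\alpha\otimes p_j^{-1}\mathbf 1,f\rangle$.

**Step 3: the size.** The recursion gives
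$$
\frac1M\sum_{g\in\mathcal F}\|g\|_2^2=\sum_{j=1}^s\frac1{p_j^2}\prod_{i<j}\frac1{p_i}\Big(p_i-1+\sum_{r<p_i}\frac1r\Big).
$$
We have $\sum_{r<p}1/r\le\log p+\gamma$, where $\gamma$ is Euler's constant. The factor belonging to a prime $p$ is therefore at most $\exp((\log p+\gamma-1)/p)$, and this exponent is positive for every prime. Mertens' estimates read
$$
\sum_{p<y}\frac{\log p}{p}=\log y+O(1),\qquad\sum_{p<y}\frac1p=\log\log y+O(1).
$$
They show that the product over $i<j$ is $O(p_j(\log p_j)^{\gamma-1})$. The whole sum is thus at most a constant times
$$
\sum_{p\text{ prime}}\frac1{p(\log p)^{1-\gamma}}.
$$
This series converges, because $\gamma<1$ and the $j$-th prime has order $j\log j$. ∎

### 3.2 Removing the large primes

Put $N=4n$ and $q=\gcd(N,210)$; thus $q$ is even and squarefree. Let $\Gamma$ be the additive group generated by $\mu_N$. For each coset $E$ of $\mu_q$ in $\mu_N$, let $\Gamma_E$ be the additive group generated by $E$. Form the external direct sum
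$$
\widetilde\Gamma=\bigoplus_E\Gamma_E,
$$
and let $\sigma:\widetilde\Gamma\to\Gamma$ be the sum map. Passing to $\widetilde\Gamma$ discards all relations between different cosets.

For $\zeta\in\mu_N$, let $[\zeta]$ be its copy in the summand of its coset. Note that $[-\zeta]=-[\zeta]$. An element of $\widetilde\Gamma$ is *short* if it is a sum of at most four elements $[\zeta]$.

**Proposition 7 (Transfer of Positive-Definite Functions).** *The map $\sigma$ is injective on the short elements. Moreover, there are an absolute constant $c_0>0$ and a function $\Phi$ from the short elements to $[c_0,1]$ with the following property. For every positive-definite $\Psi$ on $\widetilde\Gamma$, there is a positive-definite $F$ on $\Gamma$ such that*
$$
F(\sigma f)=\Phi(f)\Psi(f)\qquad\text{for every short }f.
$$

The injectivity is a case of Mann's theorem [13], and also follows from the proof. What matters below is that $\Phi$ does not depend on $\Psi$ and that $c_0$ does not depend on $n$.

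*Proof.* **Step 1: coordinates.** Let $M$ be the product of the primes $p\ge11$ dividing $N$. Fix representatives $\rho$ of $\mu_N/\mu_{qM}$. Let $\mathcal B$ be the set of products $\rho\eta$ with $\eta$ a primitive $q$-th root.

Every $\zeta\in\mu_N$ is uniquely of the form $\rho\eta'\xi$ with $\eta'\in\mu_q$ and $\xi\in\mu_M$. Identity (3.1) holds for every squarefree modulus, so $\eta'$ is a combination of the primitive $q$-th roots with coefficients in $\{0,\pm1\}$. Hence $\mathcal B$ spans $\mathbb Q(\mu_N)$ over $\mathbb Q(\mu_M)$. It has $\varphi(N)/\varphi(M)$ elements, so it is a basis.

Every $f\in\widetilde\Gamma$ has a unique expansion
$$
f=\sum_{\beta\in\mathcal B}\sum_{\xi\in\mu_M}f_\beta(\xi)\,[\beta\xi],\qquad f_\beta(\xi)\in\mathbb Z,
$$
and $\sigma f=0$ if and only if every $f_\beta$ is a relation. For $f=[\rho\eta'\xi]$, at most $\varphi(q)\le48$ of the $f_\beta$ are non-zero, and each of these is plus or minus the indicator of $\xi$.

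**Step 2: linear forms.** With $\mathcal F$ as in Lemma 6, define
$$
\ell^t_{\beta,g}(f)=\sum_{\xi\in\mu_M}g(t\xi)f_\beta(\xi),\qquad t\in\mu_M,\ \beta\in\mathcal B,\ g\in\mathcal F.
$$
Translates of relations are relations. Therefore, for every $t$,
$$
f\in\ker\sigma\setminus\{0\}\quad\Longrightarrow\quad|\ell^t_{\beta,g}(f)|\ge1\ \text{ for some }\beta,g. \tag{3.2}
$$
For $f=[\zeta]$, each form has modulus at most $1/11$, and the mean over $t$ of $\sum_{\beta,g}\ell^t_{\beta,g}(f)^2$ is at most $48C_0$. By the triangle inequality, every short $f$ satisfies
$$
|\ell^t_{\beta,g}(f)|\le\frac4{11},\qquad\frac1M\sum_t\sum_{\beta,g}\ell^t_{\beta,g}(f)^2\le768\,C_0. \tag{3.3}
$$

**Step 3: a cutoff.** Take a smooth function on $\mathbb R$ that is positive on $(-1/4,1/4)$ and zero elsewhere. Let $\chi$ be its autocorrelation, normalized by $\chi(0)=1$. Then $\chi$ is smooth, even and positive definite. It is positive on $(-1/2,1/2)$ and zero elsewhere. Since $4/11<1/2$, there is a constant $C_1$ such that $\chi(x)\ge e^{-C_1x^2}$ for $|x|\le4/11$.

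The function
$$
\Phi_t(f)=\prod_{\beta,g}\chi\big(\ell^t_{\beta,g}(f)\big)
$$
is positive definite on $\widetilde\Gamma$. By (3.3), its support contains the short elements. If $f$ and $f'$ lie in its support, then $|\ell^t_{\beta,g}(f-f')|<1$ for all $\beta,g$. So by (3.2), $\sigma$ is injective on this support.

Put $\Phi=M^{-1}\sum_t\Phi_t$. Jensen's inequality and (3.3) give $\Phi\ge c_0:=e^{-768C_0C_1}$ on the short elements.

**Step 4: descent to $\Gamma$.** Put $P=\Phi_t\Psi$ and
$$
F_t(\omega)=\sum_{\sigma f=\omega}P(f).
$$
This sum has at most one non-zero term. Thus $F_t(\sigma f)=\Phi_t(f)\Psi(f)$ for short $f$.

Let $Q$ be a cube in the lattice $\ker\sigma$. The function
$$
f\longmapsto\frac1{|Q|}\sum_{y,y'\in Q}P(f+y-y')=\sum_{y\in\ker\sigma}\frac{|Q\cap(Q+y)|}{|Q|}\,P(f+y)
$$
is positive definite, as its first expression shows. The second expression tends to $F_t(\sigma f)$ as $Q$ grows. Since $\sigma$ is onto, $F_t$ is positive definite. We take $F=M^{-1}\sum_tF_t$. ∎

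### 3.3 Coincidences between gaps

Put $\zeta=e^{i\pi/(2n)}$ and $L=4n/q$. Then $L$ is even, divides $2n$, and satisfies $L\ge2n/105$. The cosets of $\mu_q$ correspond to the residues of the exponent of $\zeta$ modulo $L$.

Two indices $m,m'\in\{1,\dots,2n-1\}$ are in the same *class* if $m'\equiv\pm m\pmod L$. A class has at most $2\cdot(2n/L)=q\le210$ elements. We group the summands of $\widetilde\Gamma$ with opposite residues, and speak of the *components* of an element for this coarser decomposition.

The element
$$
\tilde b_m=[\zeta^m]+[\zeta^{-m}]
$$
satisfies $\sigma\tilde b_m=b_m$ and lies in the component of the class of $m$. It vanishes exactly when $m=n$. Differences of two such elements are short, so Proposition 7 gives
$$
b_k-b_l=b_m-b_{m'}\quad\Longleftrightarrow\quad\tilde b_k-\tilde b_l=\tilde b_m-\tilde b_{m'}. \tag{3.4}
$$

**Lemma 8 (Multiplicity).** *Each gap equals $b_k-b_l$ for at most $420$ pairs $(k,l)$.*

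*Proof.* By (3.4), the gap determines the non-zero element $\tilde b_k-\tilde b_l$. Fix one of its non-zero components. Either $k$ or $l$ belongs to the corresponding class, and each of the two indices determines the other. ∎

An *edge* is a pair of indices $(x-r,x+r)$ with $r\in\{1,2\}$. Its gap is $4\sin\theta_x\sin\theta_r$. Its *mirror* $(\bar x-r,\bar x+r)$ has the same gap. We call an edge *admissible* unless one of its endpoints is $n$, or $r=2$ and $x\in\{n/3,5n/3\}$. The excluded case corresponds to the recurrent resonance in [4, Lemma 29].

**Lemma 9 (Resonances of Admissible Edges).** *Let $n$ exceed an absolute constant. If $k\equiv l\pmod2$ and $b_k-b_l$ is the gap of an admissible edge, then $(k,l)$ is that edge or its mirror.*

*Proof.* Let the edge be $(m,m')=(x-r,x+r)$.

Suppose first that $m$ and $m'$ lie in different classes. Then $\tilde b_m-\tilde b_{m'}$ has two non-zero components. By (3.4), $\{\tilde b_k,-\tilde b_l\}=\{\tilde b_m,-\tilde b_{m'}\}$. Applying $\sigma$ gives $(k,l)=(m,m')$ or $(k,l)=(\bar m',\bar m)$.

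Suppose now that they lie in the same class. Since $L>4$, this means $2x\equiv0\pmod L$, and the class consists of the indices congruent to $x\pm r$. By (3.4), each of $k,l$ belongs to this class or equals $n$. Indeed, any other non-zero component could cancel only if $b_k=b_l$. In particular, each of $k,l$ is within distance $2$ of a multiple of $L/2$. Moreover,
$$
\frac{(l-k)^2}{n^2}\le4\sin^2\frac{\theta_l-\theta_k}{2}\le b_k-b_l=4\sin\theta_x\sin\theta_r\le\frac{4\pi}n.
$$
For large $n$ this gives $l-k<L/2-4$, so both indices are near the same multiple $y$ of $L/2$. Two cases remain.

- If $(k,l)=(y-r,y+r)$, then $\sin\theta_y=\sin\theta_x$. Hence $y\in\{x,\bar x\}$, as claimed.
- If $y=n$ and $\{k,l\}=\{n,n\pm r\}$, then the gap is $2\sin\theta_r$, so $\sin\theta_x=1/2$. The parity assumption forces $r=2$, and the edge is not admissible. ∎

### 3.4 Driving all edges at once

**Proposition 10 (Simultaneous Edge Isolation).** *There is an absolute constant $c_1>0$ such that the following holds for all large $n$. Let $z$ be a complex function on the gaps, with $|z|\le c_1$, that vanishes outside the set of gaps of edges. Then some $\Omega\in CC$ satisfies*
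$$
\Omega_{kl}=z(b_k-b_l)\,A_{kl}\qquad\text{for all }k<l\text{ in }\mathcal I.
$$

*Proof.* For each gap of an edge, select one edge $e$ with that gap, and denote the gap by $\omega_e$. Call $e$ *regular* if its endpoints differ from $n$ and lie in different classes.

At most $4$ edges contain $n$. At most $2q\le420$ edges have both endpoints in one class, since this requires $2x\equiv0\pmod L$. Each class meets at most $840$ edges, so a regular edge shares a class with fewer than $1680$ others. By greedy colouring, the selected edges split into $K=2200$ groups, some possibly empty, each of one of two kinds:

- a single edge;
- a set of regular edges whose endpoints lie in pairwise distinct classes.

Put $c_1=c_0/(2K)$. For each group we construct a positive-definite $F$ on $\Gamma$ that equals $Kz(\omega_e)$ at the gaps of the group and vanishes at every other gap. The average of these $K$ functions then proves the proposition, by Lemma 5.

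For an empty group, take the indicator of $0$. For a single edge, take the Riesz function (2.1) on $\Gamma$ with $s=1$.

Consider a group of the second kind. For $e=(m,m')$, put $\tilde\omega_e=\tilde b_m-\tilde b_{m'}$. Each $\tilde\omega_e$ has exactly two non-zero components, and different edges occupy disjoint components. These elements are therefore linearly independent in $\widetilde\Gamma$. Let $\Psi$ be their Riesz function with weights
$$
w_e=\frac{Kz(\omega_e)}{\Phi(\tilde\omega_e)},\qquad|w_e|\le\frac12,
$$
and let $F$ be given by Proposition 7. Then $F(\omega_e)=Kz(\omega_e)$.

Suppose that $F(b_k-b_l)\ne0$ for some $k<l$. Then $\tilde b_k-\tilde b_l=\sum_e\epsilon_e\tilde\omega_e$ with $\epsilon_e\in\{0,\pm1\}$. The left side is non-zero and has at most two non-zero components, so exactly one $\epsilon_e$ is non-zero. Since gaps are positive, $b_k-b_l=\omega_e$. ∎

## 4 Constructive Upper Bounds via Parallel Routing

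In this section the model is $\mathrm R$, or $\mathrm O_a$ with $a\ne1$. Constants depend only on $a$, and $n$ is large. By Lemma 15 in Appendix B, there is $\kappa>0$ such that
$$
|H_{mm'}|\ge\kappa n^a\qquad\text{for every edge }(m,m')\text{ with endpoints in }\mathcal I. \tag{4.1}
$$
All protocols below have impulse $R=I$, so their endpoints multiply under concatenation.

### 4.1 A uniform time for small blocks

The diagonal drift cannot be switched off, and it varies along the spectrum. The next lemma lets different blocks finish their tasks at the same instant. Its proof is a uniform version of the classical accessibility argument [9, 10].

**Lemma 11.** *Let $K$ be a compact connected matrix group whose Lie algebra $\mathfrak k$ is generated by $X_1,\dots,X_p$, and let $\mathcal D\subset\mathfrak k$ be compact. There is $\vartheta>0$ such that, for every $D\in\mathcal D$, each element of $K$ is a finite product of factors*
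$$
\exp\big(t_j(D+z_jX_{i_j})\big),\qquad t_j>0,\quad z_j\in(-1,1),\quad\sum_jt_j=\vartheta.
$$

*Proof.* Fix $D$. Each finite list of durations $t_j>0$ and indices $i_j$ defines a smooth product map $z\mapsto E(z)$. Choose the list and the point $z$ so that $dE$ has the largest possible rank. Let $V\subset\mathfrak k$ be the image of $dE\cdot E^{-1}$ at that point.

Append on the left any product $g$ of further factors. The new image contains $\operatorname{Ad}(g)V$, so it equals $\operatorname{Ad}(g)V$ by maximality. Append also $\exp(t(D+z'X_i))$ and differentiate at $z'=0$. This gives
$$
\int_0^t\operatorname{Ad}(e^{sD})X_i\,ds\in\operatorname{Ad}(e^{tD}g)V.
$$
Dividing by $t$ and letting $t\to0$, we obtain $\operatorname{Ad}(g^{-1})X_i\in V$.

The span of all these vectors contains the $X_i$ and is invariant under $\operatorname{Ad}(\exp(-t(D+z'X_j)))$. It is therefore invariant under every $\operatorname{ad}X_j$, and equals $\mathfrak k$. Thus $E$ is a submersion at $z$.

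By the implicit function theorem, the image of $E$ contains a fixed non-empty open set $U$ when $D$ is replaced by any sufficiently close $D'$. The set $U$ contains some $g_0W$, where $W$ is a conjugation-invariant neighbourhood of $I$. Since $K$ is compact and connected, $U^k\supset g_0^kW^k=K$ for some $k$.

So the conclusion holds near $D$ for one total time. It then holds for every larger total time, by adding a factor $e^{tD'}$. A finite cover of $\mathcal D$ completes the proof. ∎

### 4.2 Separating the chiral branches

We use two kinds of *blocks* $Q\subset\mathcal I$. Each has a subgroup $K_Q\subset G$ that acts as the identity outside $Q$.

- For $m\in\mathcal I$ with $m+4<n$ and $m+2\ne n/3$, the *double triangle* is $\{m,m+2,m+4\}\cup\{\bar m,\bar m-2,\bar m-4\}$, with $K_Q=SU(3)\times SU(3)$. Its edges are the three edges inside the first triple.
- For $r\in\{1,2\}$ with $n-r\in\mathcal I$, the *rung* is $\{n-r,n+r\}$, with $K_Q=SU(2)$. It has one edge.

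All these edges are admissible. A *round* is a product $\prod_Qg_Q$, with $g_Q\in K_Q$, over at most $\nu$ pairwise disjoint blocks.

**Lemma 12 (Time of a Round).** *There is a constant $\vartheta$ such that, with $\Delta=\exp(\vartheta n^{-a}A_D)$, the following holds. For any rounds $g_1,\dots,g_k$, the matrix $\Delta^kg_k\cdots g_1$ is the endpoint of a $\nu$-tone protocol of duration $k\vartheta n^{-a}$.*

*Proof.* The diagonal matrix $\Delta$ normalizes every $K_Q$, so it suffices to treat $k=1$.

Write $X_{jl}(w)=wE_{jl}-\bar wE_{lj}$, where the $E_{jl}$ are matrix units. In each block of the round, choose one edge and one number $w$ with $|w|\le c_1\kappa$. By Lemma 9, the chosen edges have distinct gaps, and among coupled pairs these gaps occur only on the chosen edges and their mirrors.

Proposition 10, together with (1.2) and (4.1), now gives a generator in $CC$ with at most $\nu$ tones. Its off-diagonal part is the direct sum of the matrices
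$$
n^a\big(X_{jl}(w)\oplus X_{jl}(w)^{\mathsf T}\big)\ \text{ on a double triangle},\qquad n^aX_{12}(w)\ \text{ on a rung}. \tag{4.2}
$$
Here $(j,l)$ is the chosen edge in local coordinates, and the two triples are ordered as listed above. The transpose appears because $b_m-b_{m'}=b_{\bar m'}-b_{\bar m}$.

The matrices $X_{12}(w)$ generate $\mathfrak{su}(2)$. For a double triangle, let $\{j,l,p\}=\{1,2,3\}$. Then
$$
[X_{jl}(w),X_{lp}(w')]=X_{jp}(ww')=:Z,
$$
while the commutator of the two transposes is $-Z^{\mathsf T}$. The generated algebra thus contains $Z\oplus(-Z^{\mathsf T})$. It also contains $Z\oplus Z^{\mathsf T}$, which belongs to the third edge. Hence it contains $Z\oplus0$ and $0\oplus Z^{\mathsf T}$, and equals $\mathfrak{su}(3)\oplus\mathfrak{su}(3)$.

By (1.2), the restriction of $A_D$ to a block is a scalar plus $n^aD$, where $D$ belongs to the Lie algebra of $K_Q$ and $\|D\|_{op}\le2$. Apply Lemma 11 to this compact set of drifts and to the generators (4.2) divided by $n^a$, with $w\in\{c_1\kappa,ic_1\kappa\}$. These data do not depend on $n$ or on the position of the block. We obtain one time $\vartheta$ for both kinds of block.

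On each block, run the control that produces $e^{\vartheta D}g_Q$, with time rescaled by $n^{-a}$. Each block uses one edge at a time, so these controls can run simultaneously in a $\nu$-tone protocol. Outside the blocks only $A_D$ acts. The endpoint is $\Delta\prod_Qg_Q$. ∎

**Remark 2.** The model in [4, Lemma 36] lets a tone act by $X\oplus X$ on the two branches, whereas (4.2) gives $X\oplus X^{\mathsf T}$. With the latter action, the off-diagonal generators of the nearest-neighbour edges and rungs preserve a skew form, which pairs $e_m$ with $e_{\bar m}$ with alternating signs. The third edge of each triangle breaks this symmetry. For this reason we use triangles and do not rely on the gate protocol of [4].

### 4.3 Parallel factorization

If $n\in\mathcal I$, let $G_0$ be the subgroup of $G$ that fixes $e_n$. Otherwise, let $G_0=G$.

**Lemma 13.** *Every element of $G_0$ is a product of $k_0=12n\lceil n/\nu\rceil$ rounds.*

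*Proof.* We first recall the parallel Givens scheme [17]. Let $U\in SU(p)$. For $c=1,\dots,p-1$, and then for $i=p-1,\dots,c$, multiply on the left by an element of $SU(2)$ acting on rows $i,i+1$. Choose it to make the entry $(i+1,c)$ zero and the entry $(i,c)$ non-negative. This reduces $U$ to the identity; the last diagonal entry is $1$ because $\det U=1$.

Place the gate $(c,i)$ in layer $p-i+2(c-1)$. If two gates share a row, the later one lies in a strictly later layer. So $U$ is a product of at most $2p-3$ layers, each made of $SU(2)$ gates on disjoint consecutive pairs.

Apply this to all sectors at once, ordering the indices of each sector and omitting $n$. At most $2n$ layers are needed.

Every consecutive pair is a rung or lies in one triple of a double triangle. In particular, the pairs $(n/3-2,n/3)$ and $(n/3,n/3+2)$, if present, lie in the two neighbours of the omitted triangle. Assign each gate to a block containing its pair.

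There are at most $n$ blocks, and each meets at most five others. They therefore split into six families of disjoint blocks. Since the gates of a layer commute, each layer is a product of $6\lceil n/\nu\rceil$ rounds, some possibly trivial. ∎

### 4.4 The central mode and the proof of Proposition 2

By Lemmas 12 and 13, every element of $\Delta^{k_0}G_0$ is reached with $\nu$ tones in time
$$
t_1=k_0\vartheta n^{-a}\le\frac{24\,\vartheta\,n^{2-a}}{\min(\nu,n)}.
$$
Since $\Delta\in G$, this proves the bound on $\tau_\nu$ when $n\notin\mathcal I$. Assume from now on that $n\in\mathcal I$.

**Step 1: coupling the central mode.** As in [4, Lemma 34], we drive the gap $\omega=b_{n-2}=2\sin(\pi/n)$. Let $F$ be the Riesz function with $F(\pm\omega)=1/2$, and let $\Omega=\Omega_F$. This generator has one tone.

It links $n$ only to $n\pm2$. A further link from $n-2$ would require an index of the same parity with $b$-value $2\omega$. There is none, because $b_{n-4}<2\omega<b_{n-6}$ for large $n$. The same holds for $n+2$ by symmetry.

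By (1.2), the plane spanned by $e_n$ and $(e_{n-2}+e_{n+2})/\sqrt2$ is therefore invariant. On this plane, $i\Omega$ has off-diagonal entry $h=H_{n-2,n}/\sqrt2$, and its diagonal entries differ by some $\delta$ with $|\delta|\le2n^a$. With $\varrho^2=h^2+\delta^2/4$,
$$
1-\big|(e^{t\Omega})_{nn}\big|^2=\frac{h^2}{\varrho^2}\sin^2(\varrho t),\qquad\frac{h^2}{\varrho^2}\ge\frac{\kappa^2}3.
$$
Fix a positive integer $s$ with $\sin^2(\pi/(2s))\le\kappa^2/3$. For some $t_2\le\pi/(\sqrt2\,\kappa n^a)$, the matrix $S=e^{t_2\Omega}\Delta^{k_0}\in G$ then satisfies $|S_{nn}|=\cos(\pi/(2s))$.

**Step 2: generating the group.** Let $S_1,S_2\in G$ have $(n,n)$ entries $x_1,x_2$, with $|x_j|=\cos\phi_j$ and $\phi_j\in[0,\pi/2]$. The group $G_0$ is transitive on the unit vectors orthogonal to $e_n$ in the sector of $e_n$. As $g$ ranges over $G_0$, the entry $(S_1gS_2)_{nn}$ therefore fills the closed disc with centre $x_1x_2$ and radius $\sin\phi_1\sin\phi_2$. If $\phi_1+\phi_2\le\pi/2$, this disc contains a point of modulus $\cos(\phi_1+\phi_2)$.

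By induction, $s$ copies of $S$ separated by suitable elements of $G_0$ give a matrix with $(n,n)$ entry $0$. Two such matrices, separated by an element of $G_0$, give any prescribed entry in the closed unit disc.

Finally, if $U,U'\in G$ have the same $(n,n)$ entry, then $gUe_n=U'e_n$ for some $g\in G_0$, so $U'\in G_0UG_0$. We conclude that
$$
G=G_0(SG_0)^{2s}.
$$

**Step 3: total time.** Alternate $2s+1$ protocols with endpoints in $\Delta^{k_0}G_0$ and $2s$ copies of $e^{t_2\Omega}$. The resulting endpoints fill $\Delta^{k_0}G_0(SG_0)^{2s}=G$. The duration is
$$
(2s+1)t_1+2st_2\le\frac{C\,d^{2-a}}{\min(\nu,d)}.
$$
This proves the bound on $\tau_\nu(d)$. Lemma 4 with $\nu=d$ gives the bound on $\tau(d)$. ∎

## Appendix A. Lower bounds

This appendix proves Proposition 1. A protocol for Model $\mathrm R$ restricts to a protocol for Model $\mathrm O_2$ with no more tones, so it suffices to treat Model $\mathrm O_a$. We write $\|\cdot\|_1$ for the trace norm. It is at most the sum of the moduli of the entries in any orthonormal basis.

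### A.1 The Ehrenfest inequality in trace norm

Let $O$ be a real polynomial in $T$. Along a protocol, $\frac{d}{dt}(Y^*OY)=Y^*[O,\Omega]Y$, and the impulse commutes with $O$. The endpoint $X$ of a protocol of duration $t$ thus satisfies
$$
\|X^*OX-O\|_1\le\int_0^t\|[O,\Omega(s)]\|_1\,ds\le t\,\|[O,H]\|_1. \tag{A.1}
$$
The second inequality follows from convexity and unitary invariance. Exact trajectories are included: take $v(s)=\int_0^su$, $\Omega=e^{-vB}Ae^{vB}$ and $R=e^{v(t)B}$.

Our target is the gate $J\in SU(d)$ that equals $\operatorname{diag}((-1)^k)$, up to a phase, in the eigenbasis of $H$. It satisfies $J^*TJ=-T$. Since $\|T\|_{op}\le1$,
$$
\|J^*TJ-T\|_1=2\|T\|_1\ge2\operatorname{Tr}T^2=d-1. \tag{A.2}
$$

### A.2 Proof of (1.3)

In the eigenbasis of $H$, the moduli of the entries of $[T,H]$ sum to
$$
\sum_{k=1}^{d-1}\big((k+1)^a-k^a\big)=d^a-1.
$$
With (A.1) and (A.2), this gives the first bound.

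The coordinates of every $e_m$ have modulus at most $\sqrt{2/n}$. In the basis $(e_m)$, each entry of $[T,H]$ therefore has modulus at most $2d^a/n$. The same holds for $[T,\Omega]$ when $\Omega\in CC$, because $T$ is diagonal and $|\Omega_{kl}|\le|H_{kl}|$.

If $\Omega$ has at most $\nu$ tones, Lemma 8 shows that $[T,\Omega]$ has at most $840\nu$ non-zero entries. Hence
$$
\|[T,\Omega]\|_1\le\frac{1680\,\nu\,d^a}{n}.
$$
Applying (A.1) to endpoints that converge to $J$ gives the second bound. ∎

**Remark 3 (Typical Gates).** For Haar-distributed $X\in SU(d)$, Schur orthogonality in the adjoint representation gives
$$
\mathbb E\,(\operatorname{Tr}TX^*TX)^2=\frac{(\operatorname{Tr}T^2)^2}{d^2-1}.
$$
Outside a set of measure at most $4/(d^2-1)$, we therefore have
$$
\|X^*TX-T\|_1\ge\operatorname{Tr}T(T-X^*TX)\ge\frac{d-1}{4}.
$$
Each such gate needs at least one quarter of the times in (1.3).

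### A.3 Proof of (1.4)

Here we work in the eigenbasis of $H$. Fix an odd real polynomial $P$ of degree $p$, increasing on $[-1,1]$, with $P(1)=1$. Put $O=P(T)$ and $g(\theta)=P(\cos\theta)$, and let $\hat g$ denote the Fourier coefficients of $g$.

The entries of $O$ have modulus at most $1$ and vanish for $|k-l|>p$. They equal $\hat g(k-l)$ whenever $p<k\le d-p$. With $w_k=(ak^{a-1})^{1/2}$, we have
$$
k^a-l^a=(k-l)w_kw_l+\mathcal O(k^{a-2})\qquad\text{for }|k-l|\le p.
$$
Define $Z_{kl}=w_kw_l(k-l)\hat g(k-l)$. Summing the errors entry by entry gives
$$
\|[H,O]-Z\|_1=\mathcal O\Big(1+d^{a-1}+\sum_{k\le d}k^{a-2}\Big)=o(d^a).
$$

Let $v_\theta=(w_ke^{-ik\theta})_{1\le k\le d}$. Then
$$
Z=\frac1{2\pi i}\int_{-\pi}^\pi g'(\theta)\,v_\theta v_\theta^*\,d\theta.
$$
Since $\int_{-\pi}^\pi|g'|=4$ and $\|v_\theta\|^2\sim d^a$, it follows that
$$
\|[H,O]\|_1\le\Big(\frac2\pi+o(1)\Big)d^a.
$$

As $P$ is odd, $J^*OJ=-O$. A Riemann sum gives
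$$
\|J^*OJ-O\|_1=2\sum_{j=1}^d|g(j\pi/n)|\sim\frac{2d}\pi\int_0^\pi|g|.
$$
By (A.1), $\liminf d^{a-1}\tau(d)\ge\int_0^\pi|g|$.

Finally, take $P(x)$ proportional to $\int_0^x(1-y^2)^s\,dy$ and let $s\to\infty$. Then $|g|\to1$ almost everywhere, and the integral tends to $\pi$. ∎

## Appendix B. Couplings in the eigenbasis of the control

**Lemma 14 (Edge Couplings of the Rotor).** *In Model $\mathrm R$, every edge satisfies*
$$
H_{x-r,\,x+r}=\frac12\Big(\frac1{\sin^2\theta_r}-\frac1{\sin^2\theta_x}\Big).
$$

This formula is known; see [4, Proposition 30] and [7]. We include a short derivation.

*Proof.* The product formula for sines gives $H_{x-r,x+r}=(S(r)-S(x))/(2n)$, where
$$
S(y)=\sum_{j=0}^{2n-1}(j-n)^2\cos(jy\pi/n).
$$
On $\mathbb Z/2n\mathbb Z$, the second difference of $(j-n)^2$ equals $2$, except at $j=0$, where it equals $2-4n$. Summation by parts gives $(2\cos(y\pi/n)-2)S(y)=-4n$ for $0<y<2n$. Hence $S(y)=n/\sin^2\theta_y$. ∎

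**Lemma 15 (Uniform Size of the Edge Couplings).** *In Model $\mathrm R$, and in Model $\mathrm O_a$ with $a\ne1$, inequality (4.1) holds for some $\kappa=\kappa(a)>0$ and all large $n$.*

*Proof.* By (1.2), we may assume that the edge $(x-r,x+r)$ has $x\le n$.

In Model $\mathrm R$ we have $x\ge r+1$. By Lemma 14, the coupling is at least
$$
\frac12\Big(\frac1{\sin^2\theta_r}-\frac1{\sin^2\theta_{r+1}}\Big)\sim\frac{2n^2}{\pi^2}\Big(\frac1{r^2}-\frac1{(r+1)^2}\Big).
$$

In Model $\mathrm O_a$ we have $x\equiv r\pmod2$ and $x\ge r+2$, and
$$
H_{x-r,\,x+r}=n^a\big(\eta_n(r)-\eta_n(x)\big),\qquad\eta_n(y)=\frac1n\sum_{k=1}^{n-1}\Big(\frac kn\Big)^a\cos\frac{ky\pi}n.
$$
Abel summation gives $|\eta_n(y)|\le1/(n\sin\theta_y)\le1/y$ for $1\le y\le n$. For each fixed $y$, $\eta_n(y)$ tends to $\eta(y)=\int_0^1t^a\cos(y\pi t)\,dt$. Integration by parts gives, for positive integers $y$ and $s$,
$$
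\eta(y)=-\frac a\pi\int_0^1t^{a-1}\,\frac{\sin(y\pi t)}y\,dt,\qquad\eta(2s)=\frac{a(a-1)}{2\pi^2}\int_0^1t^{a-2}\,\frac{\sin^2(s\pi t)}{s^2}\,dt.
$$
For integers $y\ge2$, we have $|\sin(y\pi t)|<y\sin(\pi t)$ on $(0,1)$. Hence $|\eta(x)|<|\eta(1)|$ for $x\ge2$. Since $a\ne1$, also $|\eta(x)|<|\eta(2)|$ for even $x\ge4$. In particular, $\eta(r)\ne0$.

For $x\ge4/|\eta(r)|$ and large $n$, we get $|\eta_n(r)-\eta_n(x)|\ge|\eta(r)|/2$. For each of the finitely many smaller $x$, this difference has a non-zero limit. ∎

**Remark 4 (The Exponent $a=1$).** In Model $\mathrm O_1$, the traceless drift is $H=\operatorname{diag}(k-n/2)$ in its eigenbasis. Let $S$ map the $k$-th basis vector to $(-1)^k$ times the $(n-k)$-th. Then $S$ anticommutes with the symmetric matrices $H$ and $T$, so every propagator satisfies $X^{\mathsf T}SX=S$. For $d\ge3$ this defines a proper closed subgroup of $SU(d)$, and $\tau(d)=\infty$.
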